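\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Direct Proof of the Dynamic Program for\\ Quantile Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantile Markov decision process (QMDP) asks for a policy that maximizes a given quantile of the cumulative reward. Li, Zhong, and Brandeau solved it by a max--min recursion in which the quantile level is part of the state. Earlier proofs derive a formula for the quantile of a mixture and then carry the optimization over policies through that formula. We give a proof that needs neither stage. One paragraph turns a policy into a feasible vector of levels, and a second turns a feasible vector into a policy. The second also yields the optimal policy theorem. The proof covers all levels in $[0,1]$ at once. It uses the strict constraint with which Hau, Delage, Ghavamzadeh, and Petrik corrected the original statement. We also determine exactly when the one-step identity holds as originally printed.
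\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) are a standard model of sequential decisions under uncertainty. When the objective is an expectation, the value of an action is an average of the values of the successor states, and backward induction follows.

A decision maker who cares about a guarantee that holds with high probability will want to optimize a quantile instead, and quantiles do not average in this way. \citet{LZB} showed that backward induction is still possible for this problem, the quantile Markov decision process (QMDP). The current quantile level is divided among the successor states so that the worst of the resulting values is as large as possible. Their main result is this one-step identity (their Theorem~1), together with the value recursion and the optimal policy that it produces (their Theorems~2 and~3).

In this paper we give a short, self-contained proof of all three theorems. One correction is unavoidable. The printed identity has a non-strict constraint and is false at certain levels, and \citet{Hau23} repaired it by making the constraint strict. We prove the corrected identity at every level, and the printed identity at every level where it is true.

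\subsection{Main Contributions}

\noindent\textbf{A direct proof.}
The earlier proofs rest on a max--min formula for the quantile of a fixed mixture. \citet{LZB} state it as their Lemma~2 and apply it to auxiliary random variables whose quantile functions are the optimal value functions. The simplest earlier proof we know is that of \citet{Hau23}. They obtain the mixture formula for the upper quantile by a five-step rewriting of nested suprema (their Theorem~5.1). The lower quantile, which is the QMDP objective, takes a separate derivation (their Proposition~A.2), and optimization over policies is then brought into the formula (their Theorem~5.3). Their analysis is for one period. The multiperiod recursion and its policy are treated, for the upper quantile, by \citet[Theorem~3.1]{Hau25}.

We compare policies with feasible vectors directly. The proof uses no mixture formula, no auxiliary random variables, no rearrangement of nested optimizations, and no regularity of the value function in the level. Its only ingredients are the definition of a quantile and the law of total probability. The optimal policy needs no separate verification, because it is the policy constructed in the second half of the proof.

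\medskip
\noindent\textbf{One argument for all levels.}
The lower quantile requires a strict inequality at positive levels and an equality at level zero. We write the two requirements as a single relation, and we create the necessary slack by multiplying probabilities by a factor slightly larger than one. Multiplication leaves zero fixed, so the endpoint levels and the transitions of probability zero need no special treatment. The argument also shows that the maximum is attained. By comparison, Proposition~A.2 of \citet{Hau23} is stated with a supremum, assumes positive probabilities, and has value $-\infty$ at level zero.

\medskip
\noindent\textbf{The printed statement.}
The same construction shows that, for a given time, state, and action, the printed identity fails at no more than $n-1$ levels in $[0,1)$, where $n$ is the number of states. We identify these levels exactly.

\subsection{Other Related Literature}

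Several ideas used here are known. The equivalence between a bound on a quantile and a bound on a shortfall probability (Lemma~\ref{lem}) is standard. \citet{GWX} and \citet{XP} used it to reduce quantile optimization to threshold-probability problems of the kind studied by \citet{White} and \citet{WL}. That approach augments the state with a reward target rather than with a level.

The reading of the successor levels as bounds on conditional shortfall probabilities appears in the proof of Theorem~5.1 of \citet{Hau23}, which is the work closest to ours. Carrying a conditional probability as an extra state variable is an older idea in stochastic control \citep{BET}. More recently, \citet[Section~5.2]{Smid} extended the mixture formula to general probability spaces and found its optimizer explicitly, and \citet[Appendix~A.2]{LD} rederived the recursion of \citet{Hau25} for random rewards. Our contribution is the shorter route from these ideas to the theorems, together with the description of the exceptional levels.

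\subsection{Illustration of the Correction}\label{sec:example}

A one-period example shows why the correction of \citet{Hau23} is needed. There are two equally likely successor states. A risky action pays $0$ in the first and $1$ in the second, and a safe action pays $1/2$ in both. At level $\tau=1/2$ the risky action has quantile $0$, so the safe action is optimal.

The printed recursion allows successor levels with $\frac12q_1+\frac12q_2\le\tau$ and ignores any successor whose level is $1$. The choice $(q_1,q_2)=(1,0)$ therefore gives the risky action the value $1$, and both the value and the chosen action are wrong. A strict constraint excludes this choice and gives the value $0$. Algorithm~1 of \citet{LZB} also returns $0$ here.

\medskip
Section~\ref{sec:mdp} sets out the model and Section~\ref{sec:qmdp} states the results. Section~\ref{sec:ext} gives extensions and Section~\ref{sec:disc} concludes. Appendix~\ref{app:main} contains the whole proof of the main theorems, and Appendix~\ref{app:printed} treats the printed constraint.

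\section{Markov Decision Process}\label{sec:mdp}

We use the model of \citet{LZB}. At each time $t=0,\dots,T-1$, the decision maker observes the state $S_t\in\mathcal S$ and chooses an action $a_t$ from a nonempty set $\mathcal A_t\subseteq\mathcal A$. A disturbance $w_t\in\mathcal W$ is then drawn, and its distribution given the past depends only on $(t,S_t,a_t)$. The reward is $r_t(S_t,a_t,w_t)$ and the next state is $S_{t+1}=f_t(S_t,a_t,w_t)$. The terminal reward is zero.

A policy chooses each action as a function of the history. Past actions are determined by past states, so we may take the history to be the sequence of states. Let $\Pi_t(s)$ be the set of policies for the process started in state $s$ at time $t$. For $\pi\in\Pi_t(s)$, write
\[
R^\pi=\sum_{k=t}^{T-1}r_k(S_k,a_k,w_k)
\]
for the cumulative reward under $\pi$. The set $\Pi_T(s)$ contains only the empty policy, whose reward is $0$.

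\subsection{Assumptions}

\begin{assumption}[State and Action Space]\label{assume}
(a) The sets $\mathcal S=\{s_1,\dots,s_n\}$ and $\mathcal A$ are finite.
(b) The set $\mathcal W$ is finite.
(c) There are functions $l_t:\mathcal S\times\mathcal A\times\mathcal S\to\mathcal W$ with $l_t(s,a,f_t(s,a,w))=w$ for all $s,a,w$.
\end{assumption}

These are the assumptions of \citet{LZB}. They imply that each $\Pi_t(s)$ is finite and that each $R^\pi$ takes finitely many values. For a fixed time $t<T$, state $s$, and action $a$, we write
\[
p_i=\prob(S_{t+1}=s_i\mid S_t=s,\ a_t=a),\qquad
\rho_i=r_t\bigl(s,a,l_t(s,a,s_i)\bigr).
\]
A policy in $\Pi_t(s)$ with first action $a$ is a tuple $\pi=(a,\pi_1,\dots,\pi_n)$, where the continuations $\pi_i\in\Pi_{t+1}(s_i)$ can be chosen freely. For every real $x$, the law of total probability gives
\begin{equation}\label{eq:total}
\prob(R^\pi<x)=\sum_{i=1}^n p_i\alpha_i,
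\qquad\text{where }\alpha_i=\prob(\rho_i+R^{\pi_i}<x).
\end{equation}
The shortfall probability $\alpha_i$ is defined even when $p_i=0$.

\section{Quantile Markov Decision Process}\label{sec:qmdp}

We now define the objective and state the results. Theorems~\ref{thm:dp}--\ref{thm:policy} are numbered as in \citet{LZB}.

\subsection{Quantile Objective}

\begin{definition}
For a bounded random variable $X$ and $\tau\in(0,1]$, let
\[
Q_\tau(X)=\inf\{x:\prob(X\le x)\ge\tau\}.
\]
In particular, $Q_1(X)$ is the essential supremum of $X$. Let $Q_0(X)$ be its essential infimum.
\end{definition}

\begin{definition}
For $\alpha,\tau\ge0$, write $\alpha\prec\tau$ if $\alpha<\tau$ or $\alpha=0$.
\end{definition}

For $\tau>0$, this is the usual strict inequality. The relation $\alpha\prec\tau$ implies $\alpha\le\tau$, and it remains true when $\alpha$ is decreased.

\begin{lemma}\label{lem}
If $X$ takes finitely many values, then for every $\tau\in[0,1]$ and every real $x$,
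\[
Q_\tau(X)\ge x\iff\prob(X<x)\prec\tau.
\]
\end{lemma}

The optimal value function and its counterpart with a prescribed first action are
\[
v_t(s,\tau)=\max_{\pi\in\Pi_t(s)}Q_\tau(R^\pi),\qquad
\widetilde v_t(s,\tau,a)=\max_{\pi=(a,\pi_1,\dots,\pi_n)}Q_\tau(R^\pi).
\]
Thus $v_T=0$, and $v_t(s,\tau)=\max_{a\in\mathcal A_t}\widetilde v_t(s,\tau,a)$ for $t<T$. Solving the QMDP means finding $v_0(s,\tau)$ and a policy that attains it.

\subsection{Value Function and Dynamic Programming}

For a function $u$ of the state and the level, consider the problem
\begin{equation}\label{eq:opt}
\begin{aligned}
\OPT_t(s,\tau,a,u)\ =\ &\max_{\mathbf q\in[0,1]^n}\ \min_{i:\,q_i\ne1}\ \bigl[\rho_i+u(s_i,q_i)\bigr]\\
&\text{subject to}\quad\sum_{i=1}^n p_iq_i\prec\tau.
\end{aligned}
\end{equation}
This is the problem OPT of \citet{LZB} with $\prec$ in place of $\le$. A feasible vector satisfies $\sum_i p_iq_i<1$, so the minimum is over a nonempty set.

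\begin{theorem}[Value Function Dynamic Programming]\label{thm:dp}
For all $t<T$, $s\in\mathcal S$, $a\in\mathcal A_t$, and $\tau\in[0,1]$,
\[
\widetilde v_t(s,\tau,a)=\OPT_t(s,\tau,a,v_{t+1}),
\]
and the maximum on the right is attained.
\end{theorem}

The proof treats $q_i$ as an allowance for the shortfall probability $\alpha_i$. Given a policy, we obtain allowances by scaling its shortfall probabilities up slightly. Given allowances, we obtain a policy by continuing optimally at level $q_i$ from state $s_i$. Equation~\eqref{eq:total} shows that neither conversion lowers the objective.

\subsection{Optimal Value and Optimal Policy}

Iterating Theorem~\ref{thm:dp} backward in time gives the optimal value. Following its maximizers forward in time gives an optimal policy.

\begin{theorem}[Optimal Value Function]\label{thm:value}
Put $u_T=0$ and, for $t=T-1,\dots,0$,
\[
u_t(s,\tau)=\max_{a\in\mathcal A_t}\OPT_t(s,\tau,a,u_{t+1}).
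\]
Then $u_t=v_t$ on $\mathcal S\times[0,1]$ for every $t$. In particular, $u_0(s,\tau)=\max_{\pi\in\Pi_0(s)}Q_\tau(R^\pi)$.
\end{theorem}

\begin{theorem}[Optimal Policy]\label{thm:policy}
Start from $S_0=s$ and $\tau_0=\tau\in[0,1]$, and fix any rule for breaking ties. At time $t$, take an action $a_t$ that maximizes $\OPT_t(S_t,\tau_t,a,v_{t+1})$ over $a$, and let $\mathbf q^*$ be an optimal vector for that action. If the next state is $s_i$, put $\tau_{t+1}=q_i^*$. The resulting policy $\pi$ satisfies $Q_\tau(R^\pi)=v_0(s,\tau)$.
\end{theorem}

The level $\tau_t$ is a function of the history, so this rule does define a member of $\Pi_0(s)$.

\subsection{The Printed Constraint}

Let $\OPT^{\le}_t$ denote problem~\eqref{eq:opt} with the printed constraint $\sum_i p_iq_i\le\tau$. At $\tau=1$ it admits the vector $(1,\dots,1)$, for which the minimum is over the empty set. We therefore consider $\tau\in[0,1)$. The next result shows that the example of Section~\ref{sec:example} displays the only way in which the printed identity can fail.

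\begin{proposition}\label{prop:exact}
Fix $t<T$, $s$, $a$, and $\tau\in[0,1)$. The identity
$\widetilde v_t(s,\tau,a)=\OPT^{\le}_t(s,\tau,a,v_{t+1})$
fails if and only if $\{i:p_i>0\}$ can be partitioned into nonempty sets $I$ and $J$ such that
\begin{equation}\label{eq:split}
\sum_{i\in I}p_i=\tau
\quad\text{and}\quad
\max_{i\in I}\bigl[\rho_i+v_{t+1}(s_i,1)\bigr]<\min_{j\in J}\bigl[\rho_j+v_{t+1}(s_j,0)\bigr].
\end{equation}
This happens for at most $n-1$ values of $\tau$.
\end{proposition}

One can also use the printed constraint in every period. Put $\widehat v_T=0$ and
\[
\widehat v_t(s,\tau)=\max_{a\in\mathcal A_t}\OPT^{\le}_t(s,\tau,a,\widehat v_{t+1}),\qquad\tau\in[0,1).
\]
This recursion never uses a value at level $1$. Let $\widehat\pi$ be the policy of Theorem~\ref{thm:policy} built from $\OPT^{\le}$ and $\widehat v$, acting arbitrarily once the level equals $1$. Define the upper quantile by $Q^+_\tau(X)=\sup\{x:\prob(X<x)\le\tau\}$.

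\begin{proposition}\label{prop:upper}
For every $s$ and every $\tau\in[0,1)$,
\[
\widehat v_0(s,\tau)=Q^+_\tau(R^{\widehat\pi})=\max_{\pi\in\Pi_0(s)}Q^+_\tau(R^\pi).
\]
For all but finitely many $\tau$, the same equalities hold with $Q_\tau$ in place of $Q^+_\tau$.
\end{proposition}

The first assertion is the upper-quantile theorem of \citet{Hau23,Hau25}, which our proof recovers. The second says that Theorems~2 and~3 of \citet{LZB} hold as printed outside a finite set of levels.

\section{Extensions}\label{sec:ext}

\subsection{Random Rewards and Randomized Policies}

Assumption~\ref{assume}(c) can be dropped when policies observe past disturbances. Let $i$ range over $\mathcal W$, let $p_i$ be the probability of disturbance $i$, and put $s_i=f_t(s,a,i)$ and $\rho_i=r_t(s,a,i)$. In Theorem~\ref{thm:policy}, the level is updated according to the observed $i$. The proofs are unchanged, since they never require the $s_i$ to be distinct.

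Randomization does not increase the optimal value, as was also shown by \citet{Hau23} and \citet{XP}. Indeed, by drawing the random action for every history in advance, we can write a randomized policy as a mixture of finitely many deterministic ones. For any $x$, one of these has a shortfall probability no larger than that of the mixture. Take $x$ to be the $\tau$-quantile of the mixture and apply Lemma~\ref{lem}.

\subsection{Infinite-Horizon QMDP}

Suppose that the data are stationary, that $|r|\le M$, and that $\gamma\in(0,1)$. Let $v(s,\tau)$ be the supremum over policies of the $\tau$-quantile of $\sum_{t\ge0}\gamma^t r(S_t,a_t,w_t)$ when $S_0=s$. Theorem~6 of \citet{LZB}, with the corrected constraint, follows from the finite-horizon result.

\begin{proposition}
Put $v^{(0)}=0$ and $v^{(k+1)}(s,\tau)=\max_a\OPT(s,\tau,a,\gamma v^{(k)})$. Then $|v^{(k)}-v|\le M\gamma^k/(1-\gamma)$ on $\mathcal S\times[0,1]$.
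\end{proposition}

To prove this, apply Theorem~\ref{thm:value} with horizon $k$ and rewards $\gamma^t r$. Its recursion gives $u_t=\gamma^t v^{(k-t)}$, so $v^{(k)}$ is the optimal quantile of the sum of the first $k$ discounted rewards. Under any policy, the remaining rewards change the sum by at most $M\gamma^k/(1-\gamma)$. They therefore change each of its quantiles by at most that amount.

\section{Discussion}\label{sec:disc}

The QMDP recursion is the law of total probability for the event $\{R^\pi<x\}$, expressed in terms of quantiles. The constraint in the recursion is the same relation that links the quantile to this probability: $\prec$ for the lower quantile and $\le$ for the upper. The printed statement combines the lower quantile with the constraint that belongs to the upper one, which explains its exceptional levels.

We have not considered the results of \citet{LZB} on computational complexity, conditional value at risk, time consistency, or infinite-horizon policies. The last of these would need a different argument, because Lemma~\ref{lem} can fail for a random variable with infinitely many values.

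\appendix

\section{Proofs of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem}]
For $\tau=0$, both sides say that $X\ge x$ almost surely. For $\tau>0$, we have $Q_\tau(X)\ge x$ if and only if $\prob(X\le y)<\tau$ for all $y<x$. Since $X$ takes finitely many values, $\max_{y<x}\prob(X\le y)=\prob(X<x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Write $\varphi(\mathbf q)=\min_{i:\,q_i\ne1}[\rho_i+v_{t+1}(s_i,q_i)]$ for the objective. In each half of the proof, $\alpha_i$ is given by~\eqref{eq:total} for the $\pi$ and $x$ chosen there.

\smallskip
\emph{From a policy to levels.}
Let $\pi=(a,\pi_1,\dots,\pi_n)$ attain $x=\widetilde v_t(s,\tau,a)$. By Lemma~\ref{lem} and~\eqref{eq:total}, $\sum_i p_i\alpha_i\prec\tau$. Hence $\lambda\sum_i p_i\alpha_i\prec\tau$ for some $\lambda>1$, and the vector with entries
\[
q_i=\min\{1,\lambda\alpha_i\}
\]
is feasible. If $q_i\ne1$, then $\alpha_i\prec\lambda\alpha_i=q_i$, so Lemma~\ref{lem} gives
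\[
x\le Q_{q_i}(\rho_i+R^{\pi_i})\le\rho_i+v_{t+1}(s_i,q_i).
\]
Thus $\varphi(\mathbf q)\ge\widetilde v_t(s,\tau,a)$.

\smallskip
\emph{From levels to a policy.}
Let $\mathbf q$ be any feasible vector and put $x=\varphi(\mathbf q)$. Let $\pi=(a,\pi_1,\dots,\pi_n)$, where $\pi_i$ is any policy attaining $v_{t+1}(s_i,q_i)$. If $q_i\ne1$, then $Q_{q_i}(\rho_i+R^{\pi_i})\ge x$, so $\alpha_i\prec q_i$ by Lemma~\ref{lem}. Hence $\alpha_i\le q_i$ for every $i$, the case $q_i=1$ being trivial. By~\eqref{eq:total}, $\prob(R^\pi<x)\le\sum_i p_iq_i\prec\tau$, and Lemma~\ref{lem} gives
\begin{equation}\label{eq:verify}
\varphi(\mathbf q)\le Q_\tau(R^\pi)\le\widetilde v_t(s,\tau,a).
\end{equation}
So no feasible vector exceeds $\widetilde v_t(s,\tau,a)$, and the vector of the first half attains it.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:value} and~\ref{thm:policy}]
We show by backward induction that $u_t=v_t$ and that the rule of Theorem~\ref{thm:policy}, started from any $(t,s,\tau)$, attains $v_t(s,\tau)$. Both claims are trivial at $t=T$. Suppose that they hold at $t+1$. Theorem~\ref{thm:dp} gives $u_t=\max_a\widetilde v_t=v_t$. The rule therefore selects $a$ and $\mathbf q^*$ with $\varphi(\mathbf q^*)=v_t(s,\tau)$. By the induction hypothesis, its continuation from $s_i$ attains $v_{t+1}(s_i,q_i^*)$. Hence~\eqref{eq:verify} applies to it, and it attains $v_t(s,\tau)$.
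\end{proof}

\section{Proofs for the Printed Constraint}\label{app:printed}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Write $g_i(q)=\rho_i+v_{t+1}(s_i,q)$ and $\widetilde v=\widetilde v_t(s,\tau,a)$. The printed feasible set contains that of~\eqref{eq:opt}. By Theorem~\ref{thm:dp}, the identity therefore fails exactly when some $\mathbf q$ with $\sum_i p_iq_i\le\tau$ has $\varphi(\mathbf q)>\widetilde v$.

Given such a $\mathbf q$, put $x=\varphi(\mathbf q)$ and construct $\pi$ as in the second half of the proof of Theorem~\ref{thm:dp}. As there, $\alpha_i\prec q_i$ whenever $q_i\ne1$, and
\[
\prob(R^\pi<x)=\sum_i p_i\alpha_i\le\sum_i p_iq_i\le\tau.
\]
Since $Q_\tau(R^\pi)\le\widetilde v<x$, Lemma~\ref{lem} forces $\tau>0$ and equality throughout. For each $i$ with $p_i>0$ we then have $\alpha_i=q_i$, and so $q_i\in\{0,1\}$. Let $I$ consist of these indices with $q_i=1$, and $J$ of those with $q_i=0$. Then $\sum_{i\in I}p_i=\tau\in(0,1)$, so both sets are nonempty. For $i\in I$, the equality $\alpha_i=1$ gives $g_i(1)=Q_1(\rho_i+R^{\pi_i})<x$. For $j\in J$, the definition of $x$ gives $g_j(0)\ge x$. This proves~\eqref{eq:split}.

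Conversely, assume~\eqref{eq:split}, and let $\mathbf q$ equal $0$ on $J$ and $1$ elsewhere. Then $\sum_i p_iq_i=\tau$ and $x=\varphi(\mathbf q)=\min_{j\in J}g_j(0)$. For every policy $\pi$ with first action $a$ and every $i\in I$, we have $\rho_i+R^{\pi_i}\le g_i(1)<x$ almost surely. Hence $\prob(R^\pi<x)\ge\tau>0$, and Lemma~\ref{lem} gives $\widetilde v<x$.

Finally, $g_i(0)\le g_i(1)$, so~\eqref{eq:split} implies $g_i(0)<g_j(0)$ for all $i\in I$ and $j\in J$. The set $I$, and with it $\tau$, is therefore determined by the size of $I$, which lies between $1$ and $n-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The function $x\mapsto\prob(X<x)$ is nondecreasing and left continuous, so
\begin{equation}\label{eq:upper}
Q^+_\tau(X)\ge x\iff\prob(X<x)\le\tau.
\end{equation}
Repeat the proofs of Theorems~\ref{thm:dp}--\ref{thm:policy} for $\tau<1$, with $Q^+$ in place of $Q$, with $\le$ in place of $\prec$, with~\eqref{eq:upper} in place of Lemma~\ref{lem}, and with $\lambda=1$. Since $\tau<1$, a feasible vector still has an entry other than $1$. At level $1$ every continuation is optimal, because $Q^+_1=+\infty$. This gives the first assertion.

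Let $E$ be the set of positive numbers of the form $\prob(R^\pi<x)$, with $\pi\in\Pi_0(s)$ and $x$ real. There are finitely many policies and each $R^\pi$ takes finitely many values, so $E$ is finite. If $\tau\notin E$, the conditions $\prob(R^\pi<x)\le\tau$ and $\prob(R^\pi<x)\prec\tau$ agree for all $\pi$ and $x$. By Lemma~\ref{lem} and~\eqref{eq:upper}, $Q_\tau(R^\pi)=Q^+_\tau(R^\pi)$ for every $\pi\in\Pi_0(s)$, which gives the second assertion.
\end{proof}

\end{document}
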